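# Fairness in Hindsight without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that make decisions about people often have to learn while they are deployed. Fairness-in-hindsight (FH), introduced by Gupta and Kamble, asks that nobody be treated much worse than a similar person who arrived earlier. Their main theorem states that *Cautious Fair Exploration* (CaFE) satisfies FH and has regret $O(T^{M/(M+1)}\log T)$ when a small decision $x$ yields information of order $x^M$. The original proof bounds the length of exploration by optional stopping for a coupled process, and the chance of learning the wrong model by Doob's maximal inequality. We show that both costs are controlled by one deterministic sum, which is bounded by a geometric series. This proves the full theorem, for the same algorithm under the same assumptions, from a union bound and Jensen's inequality.

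## 1. Introduction

Individual fairness requires comparable treatment of comparable people (Dwork et al., 2012). The requirement is hard on a decision-maker who is still learning, because an early mistake becomes a binding precedent. Gupta and Kamble (2021) proposed a one-sided version, *fairness-in-hindsight*, under which treatment may improve over time. Their algorithm, CaFE, gives everyone the same small decision $\epsilon$ until one utility model has beaten each rival by a likelihood factor of $T$, the horizon. It then acts optimally for that model, subject to individual fairness and to never going below $\epsilon$.

The floor costs $O(\epsilon)$ per period. The work in the analysis lies in the two other costs: CaFE may explore for too long, and it may adopt the wrong model. Our main observation is that these do not need separate treatment. The threshold of the test equals the number of periods that a wrong choice can spoil, and so the two costs take the same form.

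**Example 1.** *A bank makes small loans while deciding between two models of default, A and B. They give a repayment record $h$ the probabilities $P_A(h)$ and $P_B(h)$, and the bank adopts A when $P_A(h)>TP_B(h)$. A record that misses this threshold can cost one more period of waiting if A is true, an expected cost of at most $P_A(h)$. A record that exceeds it can cost $T$ periods if B is true, an expected cost of at most $TP_B(h)$. In both cases the charge is $\min\{P_A(h),TP_B(h)\}$.*

It is therefore enough to sum this minimum over all records, a calculation in which the algorithm no longer appears. Replacing the minimum by a weighted geometric mean turns the sum into a geometric series.

Section 2 compares this argument with the original one, and Section 3 credits its ingredients. Section 4 recalls the model. Section 5 states and proves the theorem, and Section 6 concludes.

## 2. Motivation and Discussion

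The proof of Gupta and Kamble is the only earlier proof of their theorem that we know; our comparisons refer to its arXiv version. It has three probabilistic components.

1. **Coupling.** The log-likelihood ratios are continued as though exploration never ended. The true exit time is then compared with one first-passage time for each rival model.
2. **Duration.** The centered log-likelihood ratio is a martingale. Optional stopping and a bound on the overshoot control each expected passage time.
3. **Error.** The likelihood ratio is a second martingale. Doob's maximal inequality controls the probability of a wrong choice.

We replace all three by the accounting of Example 1 and a single estimate. Nothing is evaluated at a random time, so there is no overshoot and no process to continue. The error is handled by a plain union bound over records. That is wasteful, but what it wastes is of the same order as the bound on exploration, which must be paid anyway. The check of fairness, the truncation of the optimal rule at $\epsilon$, and the choice of $\epsilon$ are those of Gupta and Kamble.

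**The issue of the constant.** The original theorem asserts the existence of a leading constant $\beta$ depending only on $L(\cdot)$, $|\mathcal W|$, $R$, $M$ and $H$, which are defined below. We prove exactly this. Our explicit $\beta$ is $2e$ times the value that can be read off from their proof. A remark after the proof reduces its dependence on the number of models from linear to logarithmic.

## 3. Related Literature

Learning under constraints of this kind has since been studied in stochastic convex optimization (Salem et al., 2021) and in markdown pricing (Jia et al., 2023). The methods closest to ours come from hypothesis testing, since the exit rule of CaFE is a multi-hypothesis form of the sequential test of Wald (1945).

Bounding a testing error by a weighted geometric mean of likelihoods goes back to Chernoff (1952). Bounds of this type control the duration of sequential tests in Chernoff (1959), Baum and Veeravalli (1994), and recently Forré (2026). Garivier et al. (2016) analyze an explore-then-commit policy for two Gaussian arms, using fixed-time tail bounds for the duration and optional stopping for the error. Pensia et al. (2024) show that testing with a small prior probability $\alpha$ is governed by a geometric mean with weight of order $1/\log(1/\alpha)$. Our choice of weight follows the same idea.

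We also compare such a mean with the Kullback–Leibler divergence by comparing second derivatives. This is a known method (Dragomir, 2000; Taneja, 2005), and Sason and Verdú (2016) give sharper comparisons. We prove the case that we need. Our contribution is to reduce both learning costs of CaFE to one sum, which these elementary devices then bound. The proof does not invoke any of the cited results.

## 4. Static and Dynamic Models

**The static model.** Contexts belong to a finite set $\mathcal C$ with a metric $d_{\mathcal C}$ and a distribution $\mathcal D$. A decision is a number in $[0,1]$, and individuals prefer larger decisions. A *decision-rule* is a map $\phi:\mathcal C\to[0,1]$.

**Definition 1.** The rule $\phi$ is *$K$-Lipschitz* if $|\phi(c)-\phi(c')|\le K d_{\mathcal C}(c,c')$ for all $c,c'$. We write $\Phi_K$ for the set of these rules.

**The dynamic model.** In each period $t=1,\dots,T$, a context $c_t\sim\mathcal D$ arrives independently of the past. A *policy* chooses $x_t$ from $c_t$ and the history, and then observes a utility $U_t$.

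**Definition 2 (Fairness-in-hindsight).** A policy is *$K$-FH* if its decisions always satisfy
$$x_t\ge x_{t'}-K d_{\mathcal C}(c_t,c_{t'})\qquad\text{for all } t'\le t.$$

## 5. Dynamic Model with Learning

Utilities depend on an unknown parameter $w$ in a known finite set $\mathcal W$. We take $|\mathcal W|\ge2$, as there is otherwise nothing to learn. Given the past, the context $c$ and the decision $x$, the utility takes the value $u$ with probability $p(u\mid x,c,w)$. Here $u$ ranges over a finite set $\mathcal U(x,c)$ that does not depend on $w$, and all these probabilities are positive when $0<x<1$. Let $\bar u(x,c,w)$ be the mean utility, assumed continuous in $x$, and put
$$V_w(\phi)=\mathbb E_{\mathcal D}[\bar u(\phi(c),c,w)].$$
Let $\phi_w^*$ maximize $V_w$ over the compact set $\Phi_K$. The regret of a policy $\psi$ is
$$\mathrm{Regret}^T(w,\psi)=T\,V_w(\phi_w^*)-\mathbb E_w\Big[\sum_{t=1}^T U_t\Big].$$

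### 5.1. Learning under FH

The bound involves the information supplied by a decision $x\in(0,1)$ and the smallest probability of an outcome:
$$L(x)=\min_{w\ne v}\ \mathbb E_{\mathcal D}\Big[\sum_{u\in\mathcal U(x,c)}p(u\mid x,c,w)\log\frac{p(u\mid x,c,w)}{p(u\mid x,c,v)}\Big],$$
$$D(x)=\min_{c,\;w,\;u\in\mathcal U(x,c)}p(u\mid x,c,w).$$

**Assumption 1.** There is $R>0$ such that $|\bar u(x,c,w)-\bar u(x',c,w)|\le R|x-x'|$ for all $x,x',c,w$.

> **Algorithm 1: Cautious Fair Exploration (Gupta and Kamble).**
>
> The inputs are the models, $T$, $K$ and $\epsilon\in[0,1]$. Let $\lambda_s(w)=\prod_{i=1}^s p(U_i\mid x_i,c_i,w)$, with $\lambda_0(w)=1$. Say that $w$ *passes* in period $t$ if, for each $v\neq w$, there is an $s<t$ with $\lambda_s(w)>T\lambda_s(v)$.
>
> 1. **Explore.** As long as no parameter passes, choose $x_t=\epsilon$.
> 2. **Exit.** When a parameter first passes, call it $w^*$, breaking any tie arbitrarily.
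> 3. **Exploit.** From then on, use one fixed rule that maximizes $V_{w^*}(\phi)$ over $\phi\in\Phi_K$ with $\phi\ge\epsilon$.

**Theorem 1 (Gupta and Kamble).** *Let $K\in[0,\infty)$.*

1. *CaFE is $K$-FH for every $\epsilon$.*
2. *Let Assumption 1 hold. Suppose that $L(x)\ge ax^M$ and $D(x)\ge bx^H$ for all sufficiently small $x>0$, where $a,b>0$ and $M,H\ge0$. With $\epsilon=T^{-1/(M+1)}$, every $w\in\mathcal W$ satisfies*
$$\mathrm{Regret}^T(w,\mathrm{CaFE})\le\beta\,T^{\frac M{M+1}}\log T\,(1+o(1))\qquad\text{as }T\to\infty,$$
*where $\beta=2eR(|\mathcal W|-1)\big(1+\frac H{M+1}\big)/a$. For $M=0$, this means that $\epsilon=1/T$ gives regret $O(\log T)$.*

The idea is to bound the minimum in Example 1 by a geometric mean with weight $\theta$ on its second term. This costs a factor $T^\theta$, which stays bounded when $\theta$ has order $1/\log T$. For such $\theta$, each further observation shrinks the bound by a fraction of order at least $\theta L(\epsilon)$. The series therefore sums to $O(\log T/L(\epsilon))$.

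**Proof of Theorem 1.** Let $t'\le t$. If period $t'$ explores, then $x_t\ge\epsilon=x_{t'}$. Otherwise both periods use the same $K$-Lipschitz rule. This proves the first claim.

For the second, take $T\ge 8$ large enough that the assumed bounds hold at $\epsilon$, and write $L=L(\epsilon)$ and $D=D(\epsilon)$. An *observation* is a pair $y=(c,u)$ with $\mathcal D(c)>0$ and $u\in\mathcal U(\epsilon,c)$. Put $P_w(y)=\mathcal D(c)\,p(u\mid\epsilon,c,w)$. A *record* is a finite, possibly empty, sequence $h=(y_1,\dots,y_n)$ of observations, and $P_w(h)=\prod_i P_w(y_i)$. For $w\ne v$, define
$$S(w,v)=\sum_h\min\{P_w(h),\,TP_v(h)\},$$
where the sum is over records of all lengths.

**Part A: Waiting and choosing wrongly are charged to the same kind of sum.**

Let $w$ be the true parameter. Let $N$ count the periods in which CaFE either explores, or exploits with $w^*\ne w$.

The rule $\phi$ used in a period is fixed before the context arrives. The conditional expected regret of that period is thus $V_w(\phi_w^*)-V_w(\phi)$, which is at most $R$ by Assumption 1. When CaFE exploits with $w^*=w$, it is at most $R\epsilon$, because $\max\{\phi_w^*,\epsilon\}$ is feasible in step 3 and lies within $\epsilon$ of $\phi_w^*$. Hence
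$$\mathrm{Regret}^T(w,\mathrm{CaFE})\le RT\epsilon+R\,\mathbb E_w[N].\tag{1}$$

Call a record $h$ of length $n$ *seen* if the first $n$ periods all explore and produce $h$. This has probability at most $P_w(h)$. When it happens, $\lambda_n(w)/\lambda_n(v)=P_w(h)/P_v(h)$, since the context probabilities cancel.

- If period $n+1$ explores, then $w$ does not pass. So the seen record of length $n$ has $P_w(h)\le TP_v(h)$ for some $v\ne w$. Charge this one period to the pair $(v,h)$.
- If $w^*=v\ne w$, then some seen record has $TP_w(h)<P_v(h)$. Charge all the exploitation periods, at most $T$ of them, to $(v,h)$.

Adding the expected charges gives
$$\mathbb E_w[N]\le\sum_{v\ne w}\Bigg(\sum_{h:\,P_w(h)\le TP_v(h)}P_w(h)+\sum_{h:\,TP_w(h)<P_v(h)}TP_w(h)\Bigg)\le\sum_{v\ne w}\big(S(w,v)+S(v,w)\big).\tag{2}$$

**Part B: The sum is bounded by a geometric series.**

Take any ordered pair $w\ne v$ and any $\theta\in(0,1)$, and let $\rho=\sum_y P_w(y)^{1-\theta}P_v(y)^\theta$. The function
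$$f(z)=z^{1-\theta}+\theta(1-\theta)D^\theta z\log z$$
is concave on $(0,1/D]$, because $f''(z)=\theta(1-\theta)(D^\theta-z^{-\theta})/z$. For $y\sim P_v$, the ratio $Z=P_w(y)/P_v(y)$ lies in this interval. It satisfies $\mathbb E[Z]=1$, $\mathbb E[Z^{1-\theta}]=\rho$ and, by the definition of $L$, $\mathbb E[Z\log Z]\ge L$. Jensen's inequality gives
$$\rho+\theta(1-\theta)D^\theta L\le\mathbb E[f(Z)]\le f(1)=1.\tag{3}$$
Therefore
$$S(w,v)\overset{(a)}{\le}T^\theta\sum_hP_w(h)^{1-\theta}P_v(h)^\theta\overset{(b)}{=}T^\theta\sum_{n\ge0}\rho^n\overset{(c)}{\le}\frac{(T/D)^\theta}{\theta(1-\theta)L}.\tag{4}$$
Here (a) bounds a minimum by a weighted geometric mean, (b) factors the sum over records of length $n$, and (c) uses (3).

Choose $\theta=1/\ell$, where $\ell=\log(T/D)\ge2$. The right side of (4) becomes $e\ell^2/((\ell-1)L)\le e(\ell+2)/L$. With (1) and (2), this yields
$$\mathrm{Regret}^T(w,\mathrm{CaFE})\le RT\epsilon+2eR(|\mathcal W|-1)\,\frac{\ell+2}{L}.$$
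Finally, $T\epsilon=T^{M/(M+1)}$, $1/L\le T^{M/(M+1)}/a$, and $\ell\le\big(1+\frac H{M+1}\big)\log T-\log b$. The second claim follows. $\square$

**Remark.** Though the theorem does not need it, the factor $2m$ in $\beta$, where $m=|\mathcal W|-1$, can be replaced by $2+\log m$. Keep $\theta=1/\ell$, so that $T^\theta\le e$ and $D^\theta\ge1/e$, and let $\delta=\theta(1-\theta)D^\theta L$.

By the terms of length $n$ in (2) and (4), period $n+1$ explores with probability at most $\min\{1,me^{1-\delta n}\}$. Comparison with an integral bounds the sum of these probabilities by $1+(2+\log m)/\delta$.

Charge a wrong choice of $v$ to the shortest seen record with $TP_w(h)<P_v(h)$. No record that can be charged in this way is a prefix of another, so their $P_v$-probabilities sum to at most one. Each $v$ then contributes at most one period in expectation. Altogether,
$$\mathbb E_w[N]\le|\mathcal W|+e(2+\log m)\frac{\ell+2}{L}.$$

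## 6. Conclusion

The regret guarantee for CaFE follows from charging each record the smaller of two weighted likelihoods and summing a geometric series. Only two properties of the exit rule were used. While exploration continues, the true model does not lead every rival by more than a factor of $T$. A wrong model is adopted only if it has at some point led the true one by more than that factor. The same proof therefore covers other rules with these properties, such as the rule that waits for one model to lead all its rivals at once. It would be interesting to carry this accounting over to infinite sets of models.
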